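# Cutoff from Every Starting Permutation for the Diaconis–Hanlon Metropolis Chain

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fix $0<\theta<1$. The Metropolis algorithm based on random transpositions samples a permutation of $n$ labels with probability proportional to $\theta^d$, where $d$ is its Cayley distance from the identity. We prove total variation cutoff, with window $O(n)$, from every starting permutation. The cutoff time is an explicit function of the number of fixed points of the start. We also find the limit profile for starts with many more than $n^{(1+\theta)/2}$ fixed points, and for the worst start. The proofs rest on bounds for the eigenvalues that are lost when the chain is lumped to conjugacy classes.

## 1. Introduction

Let $\mathrm{cyc}(\sigma)$ and $\mathrm{fix}(\sigma)$ count the cycles and fixed points of $\sigma\in S_n$. Fix $0<\theta<1$, and let $\pi(\sigma)$ be proportional to $\theta^{n-\mathrm{cyc}(\sigma)}$. This is the Ewens distribution with parameter $1/\theta$. Its Metropolis chain proposes a random transposition, accepts it if it splits a cycle, and accepts it with probability $\theta$ if it merges two.

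Diaconis and Hanlon (1992) diagonalized the chain of cycle types with Jack symmetric functions. Their main convergence theorem says that $\big(\frac1{2\theta}+\frac1{4\theta}(\frac1\theta-\theta)\big)n\log n+O(n)$ steps suffice from the identity. Jiang (2015) proved that from the identity there is cutoff at $\frac1{2\theta}n\log n$, with window $n$; he also treated $\theta>1$. Both arguments need the law of the chain to be constant on conjugacy classes. From another start the chain must also forget how the labels sit in the cycles, and the Jack functions do not see this.

We show that from every start $\sigma$ there is cutoff, with window $O(n)$, at

$$k_*(\sigma)=\max\Big\{\frac n{2\theta}\log \mathrm{fix}(\sigma),\ k_\circ\Big\},\qquad k_\circ=\frac{1+\theta}{4\theta}\,n\log n, \tag{1.1}$$

where $\log0=-\infty$ (Theorem 3). The two terms cross at $n^{(1+\theta)/2}$ fixed points. Well above this threshold we find the limit of the distance inside the window, and this gives the worst-case limit profile (Theorem 4).

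For uniform $\pi$ all starts are equivalent. There the cutoff is due to Diaconis and Shahshahani (1981) and the profile to Teyssier (2020). Jain and Sawhney (2024) showed that near the cutoff the uniform walk is close to uniform on the labels it has touched. Our Theorem 2 is in that spirit.

Section 2 bounds the Dirichlet form by conditioning on some values of the permutation. Section 3 sorts the eigenfunctions by their behavior under conjugation, which produces the constant in $k_\circ$. Section 4 turns these estimates into a bound from an arbitrary start. The last section proves the matching lower bound and computes the profiles.

## 2. The chain and its Dirichlet form

Throughout, $\theta\in(0,1)$ is fixed and

$$q=1/\theta,\qquad \gamma=2\theta/(1+\theta),\qquad N=\tbinom n2 .$$

Thus $\theta<\gamma<\min(1,2\theta)$ and $k_\circ=n\log n/(2\gamma)$. The letters $C,\kappa$ denote positive constants that depend only on $\theta$ and may change from line to line. Unmarked norms are $L^2$ or operator norms.

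Write $a\sim b$ if $a,b$ lie in one cycle of $\sigma$. Put $c_{ab}(\sigma)=1$ in that case and $c_{ab}(\sigma)=\theta$ otherwise. A step of the chain $(X_k)$ picks a uniform pair $\{a,b\}$ and replaces $\sigma$ by $\sigma(a\,b)$ with probability $c_{ab}(\sigma)$. If it does so, we say that $a$ and $b$ are *moved*. Only the values at $a$ and $b$ change.

Let $M=M_n$ be the transition matrix, which is reversible for $\pi=\pi_n$. Put $L=N(I-M)$ and $\nabla_{ab}f(\sigma)=f(\sigma)-f(\sigma(a\,b))$. Then

$$\mathcal E(f)=\langle f,Lf\rangle=\frac12\sum_{a<b}\pi\big[c_{ab}|\nabla_{ab}f|^2\big]=\theta\sum_{a<b}\pi\big[1_{a\not\sim b}|\nabla_{ab}f|^2\big]. \tag{2.1}$$

If $E_{ab}$ is conditional expectation given the values off $\{a,b\}$, then $L=(1+\theta)\sum_{a<b}(I-E_{ab})$. Hence all eigenvalues of $M$ lie in $[-\theta,1]$.

Suppose the values of $\sigma$ off a set $B$ are prescribed. Then $\sigma$ corresponds bijectively to its first-return permutation on $B$. This correspondence shifts the number of cycles by a constant and commutes with right multiplication by transpositions in $B$. So the conditional law, with the moves inside $B$, is a copy of the model on $|B|$ labels. We call this *pinning*.

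The first lemma uses the induction of Carlen, Carvalho and Loss (2003); see also Caputo (2008).

**LEMMA 1.** *(a) If $u_i$ is a mean zero function of $\sigma(i)$ for each $i$, then*
$$\sum_{i\ne k}\langle u_i,u_k\rangle\le\frac q{n-2+q}\sum_i\|u_i\|^2 .$$
*(b) The least nonzero eigenvalue of $L$ is $\lambda_n=\theta(n-1)+1$.*

PROOF. Let $w_{ii}=q$, let $w_{ij}=1$ for $i\neq j$, and put $Z=n-1+q$. Then $\pi(\sigma(i)=j)=w_{ij}/Z$. For $i\ne k$ and $j\ne l$,
$$\pi(\sigma(i)=j,\ \sigma(k)=l)=\frac{w_{ij}w_{kl}+(q-1)1_{(k,l)=(j,i)}}{Z(Z-1)} .$$
The matrix $v_{ij}=w_{ij}u_i(j)$ has zero row sums. Therefore
$$\begin{aligned}Z(Z-1)\sum_{i\ne k}\langle u_i,u_k\rangle&=\sum_{i,j}v_{ij}^2-\sum_j\Big(\sum_iv_{ij}\Big)^2+(q-1)\sum_{i\ne j}v_{ij}v_{ji}\\&\le\sum_iv_{ii}^2+q\sum_{i\ne j}v_{ij}^2=qZ\sum_i\|u_i\|^2,\end{aligned}$$
which is (a).

For $f$ of mean zero take $u_i=\pi(f\mid\sigma(i))$. Since $\sum\|u_i\|^2=\langle f,\sum u_i\rangle$, part (a) gives $\sum\|u_i\|^2\le(1+\frac q{n-2+q})\|f\|^2$. Pinning one value at a time and using induction,
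$$(n-2)\mathcal E(f)\ge\lambda_{n-1}\sum_i\big(\|f\|^2-\|u_i\|^2\big)\ge(n-2)\lambda_{n-1}\frac{n-1+q}{n-2+q}\|f\|^2 .$$
As $\lambda_2=1+\theta$, the lower bound follows. It is attained, because $f=1_{\sigma(1)=1}$ satisfies $Lf=\lambda_nf-1$. $\square$

Let $F_r$ be the span of the indicators of events that prescribe $r$ values of $\sigma$. For $r\ge n-1$ it is the whole space. The next proof uses the local-to-global comparison of Kaufman and Oppenheim (2020) and Alev and Lau (2020). Gotlib and Kaufman (2022) give related bounds for general complexes.

**LEMMA 2.** *Let $r\ge1$ and $f\perp F_{r-1}$.*

*(a) $\mathcal E(f)\ge\frac12\theta rn\|f\|^2$.*

*(b) For each $\theta'<\theta$ there is $\delta>0$ such that $\mathcal E(f)\ge\theta'rn\|f\|^2$ when $n$ is large and $r\le\delta n$.*

PROOF. Draw $\sigma$ from $\pi$ and reveal the pairs $(i,\sigma(i))$ in uniform random order, as $e_1,\dots,e_n$. Put $S_k=\{e_1,\dots,e_k\}$, $g(S)=\pi(f\mid S)$ and $a_k=Eg(S_k)^2$. Then $a_{r-1}=0$ and $a_{n-1}=a_n=\|f\|^2$.

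Let $1\le k\le n-2$ and $m=n-k+1$. Given $S_{k-1}$, write $g(S_{k-1}\cup\{(i,\sigma(i))\})-g(S_{k-1})$ as $\alpha_i+u_i$, with $u_i$ of mean zero. The constants $\alpha_i$ sum to zero. Pinning and Lemma 1(a) give
$$E\,g(S_{k-1}\cup e_k)\,g(S_{k-1}\cup e_{k+1})\le a_{k-1}+\rho_m(a_k-a_{k-1}),\qquad\rho_m=\frac q{(m-1)(m-2+q)} .$$
Also $a_k=E\big[g(S_{k+1})\frac1{k+1}\sum_{e\in S_{k+1}}g(S_{k+1}\setminus e)\big]$. By Cauchy–Schwarz,
$$a_k^2\le a_{k+1}\Big[a_k-\frac k{k+1}(1-\rho_m)(a_k-a_{k-1})\Big].$$
When $a_k>0$, put $\Delta_k=1-a_{k-1}/a_k$. The last inequality says $(k+1)\Delta_{k+1}\ge(1-\rho_m)k\Delta_k$. The first $k$ with $a_k>0$ has $k\ge r$ and $\Delta_k=1$. The product of the factors $1-\rho_m=\frac{(m-2)(m-1+q)}{(m-1)(m-2+q)}$ telescopes, so
$$k\Delta_k\ge r\,\frac{n-k}{n-k+q}\qquad(k\le n-1,\ a_k>0). \tag{2.2}$$

Now pin all but a uniform set of $b$ values. Lemma 1(b) gives
$$\mathcal E(f)\ge\frac{n(n-1)}{b(b-1)}\lambda_b\,(a_n-a_{n-b}).$$
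Taking $b=2$ gives (a). By (2.2), $a_{n-b}\le a_n\exp\big(-\frac rn\sum_{i<b}\frac i{i+q}\big)$. Taking $b$ large and then $\delta$ small gives (b). $\square$

We also need two rough estimates. Counting splits and merges as below is familiar from Schramm (2005) and Berestycki (2011).

**LEMMA 3.** *For all $\sigma,\tau\in S_n$ and $k\ge0$,*
$$E_\sigma\,\mathrm{cyc}(\tau X_k)\le ne^{-\theta k/n}+C\sqrt n,\qquad M^k(\sigma,\tau)\le2^kq^nn^{\mathrm{cyc}(\sigma^{-1}\tau)}\pi(\tau).$$

PROOF. Let $y_k$ count the cycles of $\tau X_k$ of length at most $\sqrt n$. There are at most $\sqrt n$ other cycles. At least $y_k(n-1)/2$ pairs merge a short cycle with another cycle. Each is accepted with probability at least $\theta$ and then lowers $y_k$. At most $n^{3/2}$ pairs raise $y_k$, each by at most 2. Thus $Ey_{k+1}\le(1-\theta/n)Ey_k+C/\sqrt n$, which gives the first bound.

Entrywise $M\le I+Q$, where $Q$ multiplies by a uniform transposition. The entry $(I+Q)^k(\sigma,\tau)$ is a class function of $\sigma^{-1}\tau$ with total mass $2^k$. A class with $r$ cycles has at least $n!/n^r$ elements, and $\pi(\tau)\ge\theta^n/n!$. This gives the second bound. $\square$

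## 3. Eigen analysis away from the class functions

The group $S_n$ acts on $L^2(\pi)$ by conjugation, and the action commutes with $M$. Say that the irreducible representation indexed by a partition $\mu$ has *level* $n-\mu_1$. Let $\Pi_j$ project onto level $j$, so that $\Pi_0$ projects onto the class functions. We use three standard facts; see Okounkov and Vershik (1996).

* An irreducible has level at most $j$ if and only if it has a nonzero vector fixed by $S_{n-j}$. Equivalently, it occurs in the functions on $j$-tuples of distinct labels.
* The restriction of a level $j$ irreducible to $S_{n-i}$ has levels between $j-i$ and $j$.
* The sum of all transpositions acts by the sum of the contents of $\mu$, and the eigenvalues of $\sum_{b\ne a}(a\,b)$ are contents of $\mu$.

By the last fact, on an irreducible of level $j$,
$$\sum_{a<b}(I-(a\,b))=JI,\quad j(n-j)\le J\le jn,\qquad\sum_{b\ne a}(I-(a\,b))\le(n+j)I. \tag{3.1}$$
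By the first, $F_r$ has levels at most $2r$. So Lemma 2(a) gives
$$\|M\Pi_j\|\le e^{-\kappa j/n}. \tag{3.2}$$
Put $j_1=n/\log^6n$.

**LEMMA 4.** *The part of $L^2(\pi)$ of level at most $j$ has dimension at most $n^{2j}e^{C\sqrt n}$. For each $u>0$ there is $C_u$ such that, for large $n$,*
$$\mathrm{tr}(M^{2s}\Pi_j)\le(C_un)^j\qquad(s\ge un,\ 1\le j\le j_1).$$

PROOF. In any representation, the part of level at most $j$ is spanned by the vectors fixed by the conjugates of $S_{n-j}$. If the representation is spanned by a set that $S_n$ permutes, this part therefore has dimension at most $\binom nj$ times the number of $S_{n-j}$-orbits on that set. On $S_n$ there are at most $n^je^{C\sqrt n}$ orbits, which gives the first claim.

A prescription of $r$ values is a union of directed paths and cycles, of one of at most $e^{C\sqrt r}$ shapes. Its orbit is determined by its shape and by where, if anywhere, each of $j$ labels appears. So the level $j$ part of $F_r$ has dimension at most $\binom nj(2r+1)^je^{C\sqrt r}$. By Lemma 2(a) and the minimax principle, this bounds the number of eigenvalues of $L$ on level $j$ below $\frac12\theta(r+1)n$. Treating the negative eigenvalues of $M$ separately,
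$$\mathrm{tr}(M^{2s}\Pi_j)\le n^j\sum_{r\ge0}\frac{(2r+1)^j}{j!}e^{C\sqrt r-2u\theta r}+\theta^{2un}n^{2j}e^{C\sqrt n}.$$
The last term tends to zero. In the sum use $x^j/j!\le\eta^{-j}e^{\eta x}$ with $\eta=u\theta/2$. $\square$

Here is the main spectral estimate.

**THEOREM 1.** *For fixed $0<\theta<1$, every eigenvalue $\lambda$ of $L$ on level $j\ge1$ satisfies*
$$\lambda\ge\tfrac12\gamma jn\big(1-C(j/n)^{1/6}\big).$$

PROOF. We may suppose that $j/n$ is small and $\lambda\le jn$. Choose an irreducible $V$ of level $j$ in the eigenspace. Evaluation at $\sigma$ defines a map $\Phi:S_n\to V$ with
$$\Phi(g\sigma g^{-1})=g\Phi(\sigma),\qquad L\Phi=\lambda\Phi .$$
Scale it so that $\pi|\Phi|^2=1$. For $v\in V$ put $D_{ab}(v)=\frac12|v-(a\,b)v|^2$ and $D_a=\sum_{b\ne a}D_{ab}$. By (3.1),
$$\sum_aD_a(v)=2J|v|^2,\qquad D_a(v)\le(n+j)|v|^2 .$$
Thus $\mathbf Q(\sigma,\{a,b\})=\pi(\sigma)D_{ab}(\Phi(\sigma))/J$ is a probability.

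Let $h=\lceil n(j/n)^{1/3}\rceil$ and $\eta=(j/n)^{1/6}$. Exactly one of $\sigma$ and $\sigma(a\,b)$ has $a,b$ in different cycles. Call the pair *long* if both those cycles have length greater than $h$, and *short* otherwise. Split $\lambda=\mathcal E(\Phi)$ accordingly as $\mathcal E_{\rm long}+\mathcal E_{\rm short}$, and put
$$\alpha=\mathbf Q(\text{long},\,a\sim b),\quad\beta=\mathbf Q(\text{long},\,a\not\sim b),\quad\beta'=\mathbf Q(\text{short},\,a\not\sim b).$$

*Short pairs in one cycle.* The identity $(a\,b)=(a\,c)(b\,c)(a\,c)$ gives $D_{ab}\le C(D_{ac}+D_{bc})$. Averaging over $c$ gives $D_{ab}\le C(D_a+D_b)/n$. Each label lies in at most $2h$ short pairs within its own cycle. Hence
$$1-\alpha-\beta-\beta'\le Ch/n. \tag{3.3}$$

*Long pairs.* Let $R$ and $R'$ be the operators on functions induced by right and left multiplication by $(a\,b)$. They are commuting involutions that preserve the measure $\pi c_{ab}1_{\rm long}$. In the $L^2$ space of this measure,
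$$\|\Phi-R\Phi\|^2+\|\Phi-R'\Phi\|^2-\|\Phi-RR'\Phi\|^2=2\langle\Phi,(I-R)(I-R')\Phi\rangle\ge0 .$$
Sum over pairs. Since $(a\,b)\sigma=\sigma\cdot(\sigma^{-1}a\ \ \sigma^{-1}b)$, each of the first two terms sums to $2\mathcal E_{\rm long}$. Since $RR'$ is conjugation,
$$\mathcal E_{\rm long}\ge\tfrac12J(\alpha+\theta\beta). \tag{3.4}$$

*Comparison of $\alpha$ and $\beta$.* Fix $a,b$. The function $\psi=\Phi-(a\,b)\Phi$ also satisfies $L\psi=\lambda\psi$. Let $\Gamma$ be the set of $\sigma$ in which $\{a,b\}$ is long and $a\not\sim b$. For $0\le s,t<h$ put
$$\phi_{st}(\sigma)=\sigma\cdot(\sigma^sa\ \ \sigma^tb).$$
This map sends $\Gamma$ into $\{a\sim b\}$ and multiplies $\pi$ by $\theta$. It is injective on $\Gamma$, because it leaves $\sigma^sa$ and $\sigma^tb$ unchanged. For each $\sigma\in\Gamma$ the $h^2$ transpositions used are distinct. By (2.1), some $s,t$ satisfy
$$\theta\|1_\Gamma(\psi-\psi\circ\phi_{st})\|^2\le\lambda\|\psi\|^2/h^2 .$$
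Thus $\sqrt\theta\|1_\Gamma\psi\|\le\|1_{a\sim b}\psi\|+\sqrt\lambda\|\psi\|/h$, and $\sqrt\lambda/h\le\eta$. Square, sum over pairs and use (3.3) to get
$$\theta\beta\le\alpha+C\eta. \tag{3.5}$$

*Short pairs in different cycles.* Let $S=S(\sigma)$ be the set of labels in cycles of length at most $h$. Given a permutation and a label $a$, at most $h$ choices of $b$ split off a cycle of length at most $h$ containing $a$. So for any nonnegative functions $p_a$ on $V$,
$$\pi\Big[\sum_{a\in S}\sum_{b\not\sim a}p_a\big(\Phi(\sigma(a\,b))\big)\Big]\le qh\,\pi\Big[\sum_ap_a(\Phi)\Big]. \tag{3.6}$$
With $p_a(v)=|v|^2$, this and (2.1) give $(n-h)\,\pi[\,|S|\,|\Phi|^2]\le4q\lambda+2qhn$. Hence $\pi[\,|S|\,|\Phi|^2]\le Ch$. It follows that
$$H:=\pi\Big[\sum_{a\in S,\,b\notin S}D_a(\Phi)\Big]\quad\text{satisfies}\quad nJ(\beta'-Ch/n)\le H\le2nJ .$$
Now $\sqrt{D_a}$ is a seminorm. Minkowski's inequality and (3.6), with $p_a=D_a$, give
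$$\sqrt H\le\sqrt{q(n+j)\mathcal E_{\rm short}}+\sqrt{2qhJ}.$$
Therefore
$$\mathcal E_{\rm short}\ge\theta J(\beta'-C\eta). \tag{3.7}$$

Finally, $\alpha+\theta\beta=\gamma(\alpha+\beta)+\frac{1-\theta}{1+\theta}(\alpha-\theta\beta)$ and $\theta>\gamma/2$. So (3.3), (3.4), (3.5) and (3.7) give $\lambda\ge\frac12\gamma J(1-C\eta)$. Now apply (3.1). $\square$

REMARK. In equilibrium two labels share a cycle with probability $\theta/(1+\theta)$, so $\gamma$ is the mean acceptance probability. Inequality (3.5) lets us replace $c_{ab}$ by this mean. It plays the role of the one-block estimate for particle systems; see Kipnis and Landim (1999).

## 4. Simulating from an arbitrary starting permutation

Let $T$ be the first time by which every fixed point of $X_0$ has been moved, with $T=0$ if there are none. Shortly after time $k_\circ$, unmoved fixed points are the only obstacle to equilibrium.

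**THEOREM 2.** *Fix $0<\theta<1$ and $\varepsilon>0$. There is $c$ such that for all large $n$, all $\sigma\in S_n$ and all $k\ge k_\circ+cn$,*
$$\sum_\tau\big|P_\sigma(T\le k,\ X_k=\tau)-P_\sigma(T\le k)\,\pi(\tau)\big|\le\varepsilon .$$

A trace bound controls a start drawn from $\pi$. But a class with many short cycles can have probability as small as $n^{-\kappa n}$. We therefore set such cycles aside and bring them in as the chain merges them with the rest.

### 4.1 Active and dormant cycles.

A *state* is a pair $x=(\sigma,A)$, where the *active* set $A$ is a union of cycles of $\sigma$. Its complement $U$ is *dormant*. We write $m=|A|$, and we will always have $m\ge\theta n/4$. When the chain merges a dormant cycle with an active one, the labels of the former join $A$. Such a step is an *absorption*. A step is *inner* if its proposed pair lies in $A$.

The *record* lists the initial cycle type of $\sigma|_U$ and, for each step, whether it was inner and the resulting cycle type of $\sigma|_U$. The law of each entry, given the past of the chain, depends only on the preceding dormant type. So, given the record, the states form a Markov chain with kernels $K_1,K_2,\dots$ that commute with conjugation.

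Let $\Omega_i$ be the set of states whose dormant type is the one recorded at time $i$. Give it the probability $\nu_i(\sigma,A)\propto q^{\mathrm{cyc}(\sigma|_A)}$. At an inner step $K_i$ applies $M_m$ to $\sigma|_A$. At a step that is neither inner nor an absorption it acts only on $\sigma|_U$. In both cases $\nu_{i-1}K_i=\nu_i$.

At an absorption of length $\ell$, a uniform dormant $\ell$-cycle is opened at a uniform place and inserted after a uniform active label. The predecessors $x$ of a state $y$ correspond to the runs of $\ell$ consecutive labels in active cycles of $y$ longer than $\ell$. There are at most $m+\ell$ of them. The number of active cycles is unchanged, so for each predecessor
$$\nu_{i-1}(x)K_i(x,y)=\frac b{m+\ell}\,\nu_i(y),\qquad b=\prod_{p=m}^{m+\ell-1}\Big(1+\frac qp\Big). \tag{4.1}$$
The constant is found by summing over $x,y$: its inverse $1/b$ is the $\pi_{m+\ell}$-probability that a given label has a cycle longer than $\ell$.

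Thus $\nu_{i-1}K_i\le b\,\nu_i$ and $\|K_i\|^2\le b$. Over any stretch of time that begins with dormant set $U$,
$$\prod b\le e^{q|U|/m}\le C. \tag{4.2}$$

**LEMMA 5.** *Suppose that initially $A$ is one cycle, of length at least $\theta n/4$. Condition on a record with at least $n$ inner steps. Then the density $g$ of the final active cycle type, relative to its Ewens law, satisfies $\|g\|\le C$.*

PROOF. Give the number of $\ell$-cycles degree $\ell$, and let $\mathcal P_r$ be the polynomials of degree at most $r$ in these numbers. This space is spanned by the functions $N_\mu$, $|\mu|\le r$, which count invariant sets of cycle type $\mu$. We need three facts about it.

First, $\mathcal P_r$ is the space of class functions in $F_r$. Clearly $N_\mu\in F_r$. Conversely, summing a spanning indicator of $F_r$ over conjugates counts injective copies in $\sigma$ of a directed graph with $r$ edges. By inclusion–exclusion, this is a combination of counts of unrestricted copies of graphs with at most $r$ edges. Such a count is a product over components. A component with $e$ edges contributes $m$, or $\mathrm{fix}(\sigma^d)$ for some $1\le d\le e$. The product lies in $\mathcal P_r$.

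Second, $M_m$ preserves $\mathcal P_r$. Let $f$ be the indicator that $\sigma$ restricts to a given permutation of an $r$-set $B$. Only pairs meeting $B$ contribute to $Lf$. For such a pair $c_{ab}$ is constant on the support of $f$ and on the support of $f(\,\cdot\,(a\,b))$. So $Lf\in F_r$, and we sum over conjugates.

Third, an absorption kernel maps $\mathcal P_r$ into $\mathcal P_r$. Invariant active sets before and after the insertion correspond bijectively. The chance that a set ends with type $\mu$ depends only on its old type, and is zero if its size exceeds $|\mu|$.

Densities evolve by the adjoint kernels, which therefore preserve orthogonality to $\mathcal P_{r-1}$. On class functions orthogonal to $\mathcal P_{r-1}$, an inner step contracts by $e^{-\kappa r/n}$, by Lemma 2(a). Write the initial density as $\sum_{r<m}g_r$, with $g_r\in\mathcal P_r\ominus\mathcal P_{r-1}$ and $g_0=1$. By (4.2),
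$$\|g\|\le C\sum_re^{-\kappa r}\|g_r\| .$$
Now $\|g_r\|^2$ is the value of $g_r$ at an $m$-cycle. It is also its value everywhere on the event $B_r$ that there is no cycle of length at most $r$. Hence $\|g_r\|^2\le1/\pi_m(B_r)$.

It remains to show that $\pi_m(B_r)\ge\kappa r^{-q}$ for $1\le r<m$. By the Feller coupling (Arratia, Barbour and Tavaré (2003)), the cycle lengths are distributed as the spacings between ones in $\xi_1\cdots\xi_m1$. Here the $\xi_i$ are independent, with $P(\xi_i=1)=q/(q+i-1)\le q/i$. Put $D=\lceil4q^2\rceil$. With probability at least $\kappa r^{-q}$, all $\xi_i$ with $2\le i\le\min(m,Dr)$ vanish. Given this, a spacing of at most $r$ has probability at most $r\sum_{i>Dr}q^2/i^2+q/D\le\frac12$. $\square$

Next we control the dormant cycles. Put $\varepsilon_0=(2\theta-\gamma)/16$ and $w_i=e^{\gamma i/n}$. Let $Y_i=\sum\ell w_i^\ell$, summed over the lengths $\ell$ of the dormant cycles at time $i$. Charge step $i$ a cost of $|U_{i-1}|/n$, plus 1 if it is not inner, plus $\ell w_i^\ell$ if it absorbs an $\ell$-cycle. Call a record *good* if $Y_i\le\varepsilon_0n$ throughout and its total cost is at most $n$.

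**LEMMA 6.** *A record of any given length is good with probability at least $1-C|U_0|/n$.*

PROOF. Let $Q_i=\sum\ell^2w_{i+1}^\ell$, summed over the dormant cycles at time $i$. Changing $w_i$ to $w_{i+1}$ adds at most $\gamma Q_i/n$ to $Y_i$, and at most triples it. With the new weights, absorptions remove $\theta mQ_i/N$ on average. Dormant merges add at most $3\theta Y_iQ_i/N$ on average, and splits add nothing. Also $m\ge n-Y_i$. So, while $Y_i\le\varepsilon_0n$,
$$E(Y_{i+1}-Y_i\mid\text{past})\le-\frac{Q_i}N\big[(\theta-\gamma/2)n-4\theta Y_i\big]\le-\kappa Q_i/n .$$
The expected cost of the step is at most $CQ_i/n$. Hence $Y_i$ plus a small multiple of the cost so far is a nonnegative supermartingale, when stopped at the first time that $Y_i>\varepsilon_0n$. It starts at $|U_0|$. Apply the maximal inequality. $\square$

### 4.2 Contraction, level by level.

Fix $u>0$ and an initial dormant type. Let $t=k_\circ+cn$ be an integer, with $c\ge0$, and let $s=\lceil un\rceil$. Define
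$$K(x,\tau)=P_x(\text{the record to time }t\text{ is good},\ U_t=\emptyset,\ X_{t+s}=\tau).$$
This is an operator from $L^2(\pi)$ to $L^2(\nu_0)$ that commutes with conjugation. Write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**LEMMA 7.** *There are $\delta_1,\delta_2>0$, depending only on $\theta$, such that the following hold for large $n$, uniformly in $c$ and the dormant type.*

*(a) $\|K\Pi_j\|_{HS}^2\le(C_ue^{-\gamma c})^j$ for $1\le j\le j_1$.*

*(b) $\|K\sum_{j_1<j\le\delta_1n}\Pi_j\|_{HS}=o(1)$.*

*(c) $\|K\sum_{j>\delta_1n}\Pi_j\|\le n^{-2\delta_2n}$.*

*(d) If $g$ is invariant under conjugation, then $K^*g$ is within $o(1)\|g\|$ of a constant.*

PROOF. We may suppose $|U_0|\le\varepsilon_0n$, since otherwise $K=0$.

(a) Write $K=K'M^s$. By Lemma 4 it suffices to prove
$$\|K'\Pi_j\|^2\le(Ce^{-\gamma c}/n)^j. \tag{4.3}$$
This norm is attained on an irreducible $V$. As in Theorem 1, it equals $\|K'\Phi\|$ for an equivariant $\Phi:S_n\to V$ of norm one. Realize $V$ in the functions on $j$-tuples $\mathbf z$ of distinct labels, with counting measure. Since $V$ does not occur on $(j-1)$-tuples, summing an element of $V$ over any one coordinate gives zero.

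Given the record to time $i$ and the state $x$ at that time, let $\Phi_i(x)\in V$ be the conditional expectation of $\Phi(X_t)1\{\text{good},\,U_t=\emptyset\}$. It is equivariant in $x$. Let $d=d(x,\mathbf z)$ be the number of dormant entries of $\mathbf z$, and put
$$Z_i=\sum_{x\in\Omega_i}\nu_i(x)\sum_{\mathbf z}w_i^d\,\Phi_i(x,\mathbf z)^2 .$$
Then $Z_0=\|K'\Phi\|^2$ and $Z_t=1\{\text{good},\,U_t=\emptyset\}$. We claim that
$$Z_i\le E(\omega_{i+1}Z_{i+1}\mid\text{record to time }i), \tag{4.4}$$
where, with $\gamma'=\gamma(1-C/\log n)$,
$$\omega_{i+1}=\begin{cases}\exp\{-2\gamma'j/n+Cj(j+|U_i|)/n^2\}&\text{at an inner step},\\ b\,(1+Cj\ell w_{i+1}^\ell/n)&\text{at an absorption of length }\ell,\\ 1&\text{otherwise.}\end{cases}$$
On a good record $\prod\omega_i\le C^j\exp\{-2\gamma jt(1-C/\log n)/n\}$, by (4.2) and the bound on the cost. So (4.4) implies (4.3).

To prove (4.4), fix $x,\mathbf z$ and write $w=w_{i+1}$. We have $\Phi_i(x,\mathbf z)=E\xi$. Here $\xi=(M_m\Phi_{i+1})(x,\mathbf z)$ if the next step is inner, and otherwise $\xi$ is $\Phi_{i+1}(\,\cdot\,,\mathbf z)$ at the next state. Let $\chi$ be the indicator that an entry of $\mathbf z$ is absorbed. Then
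$$E\chi\ge\theta md/N\ge2\theta(1-\varepsilon_0)d/n,\qquad 2\theta(1-\varepsilon_0)>\gamma .$$
So $E\Lambda^{-\chi}\le e^{-\gamma d/n}$ for a large constant $\Lambda$. By Cauchy–Schwarz,
$$w_i^d\,\Phi_i(x,\mathbf z)^2\le e^{-2\gamma d/n}w^d\,E(\Lambda^\chi\xi^2). \tag{4.5}$$
Sum this over $\mathbf z$ and against $\nu_i$, and treat each possible next entry of the record separately.

For steps that are not inner, drop the factor $e^{-2\gamma d/n}$. If there is no absorption, then $d$ is unchanged and $\nu_iK_{i+1}=\nu_{i+1}$, so $\omega_{i+1}=1$ works. For an absorption use (4.1). At most $j\ell$ of the runs meet $\mathbf z$, and each of these carries an extra factor of at most $\Lambda w^\ell$. This gives the stated $\omega_{i+1}$.

For an inner step fix $A$, $\sigma|_U$, and the places and values of the $d$ dormant entries. What remains of $\Phi_{i+1}$ is an $S_A$-equivariant function $v$ of $\sigma|_A$, with values in the functions on $(j-d)$-tuples from $A$. Split it by $S_A$-level as $\sum_{p\le j-d}v_p$. Theorem 1 gives $\|M_mv_p\|\le e^{-\gamma'p/n}\|v_p\|$. Hence
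$$e^{-2\gamma d/n}\|M_mv\|^2\le e^{-2\gamma'j/n}\sum_p\Big(1+C\,\frac{j-d-p}n\Big)\|v_p\|^2. \tag{4.6}$$
Let $\partial_ev$ be the sum of $v$ over its $e$th coordinate. In $\sum(I-(a\,b))$, summed over pairs in $A$, keep only the transpositions that exchange an entry of the tuple with a label outside it. With (3.1), this gives
$$m\sum_pp\,\|v_p\|^2\ge(j-d)(m-j)\|v\|^2-\sum_e\|\partial_ev\|^2 .$$
Therefore
$$m\sum_p(j-d-p)\|v_p\|^2\le j^2\|v\|^2+\sum_e\|\partial_ev\|^2. \tag{4.7}$$
Sums of $\Phi_{i+1}$ over a full coordinate vanish. So $\partial_ev$ is minus a sum of at most $|U|$ values of $\Phi_{i+1}$, at tuples with $d+1$ dormant entries. Apply Cauchy–Schwarz, and sum over the fixed data with weight $w^d\le w^{d+1}$. Each tuple arises at most $j$ times, so the last term of (4.7) totals at most $j|U|Z_{i+1}$. With (4.6), this proves (4.4).

For the other parts it suffices to treat the product $K_1\cdots K_tM^s$ along one good record. Choose $\theta'<\theta$ and $\eta>0$ with $2(1-2\eta)\theta'>\gamma$. Call the steps after time $\eta k_\circ$ *late*. During them $|U|\le n^{1-\eta/2}$, and at least $s'=\lceil(1-2\eta)k_\circ\rceil$ of them are inner.

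(b) Let $\Pi$ be the projection in question. Apply Hölder's inequality for Schatten norms (Bhatia (1997)), with exponent $2s'$ on $s'$ late inner steps and the operator norm on the other steps. The squared Hilbert–Schmidt norm is at most $C\max_i\mathrm{tr}(K_i^{2s'}\Pi)$, the maximum being over late inner steps.

Such a $K_i$ is a direct sum of at most $n^{|U|}$ copies of $M_m$. By the restriction rule, in each copy the range of $\Pi$ lies in the space $\mathcal H$ of levels between $j_1/2$ and $\delta_1n$. This space is orthogonal to $F_r$ for $r<j_1/4$, and $\dim F_r\le(en^2/r)^r$. Count eigenvalues as in Lemma 4, but now using Lemma 2(b):
$$\mathrm{tr}(M_m^{2s'}|_{\mathcal H})\le\sum_{r\ge j_1/4}\Big(\frac{en^2}r\,n^{-2(1-2\eta)\theta'/\gamma}\Big)^r+n^{2\delta_1n}e^{C\sqrt n}e^{-\kappa s'} .$$
The last term covers the negative eigenvalues of $M_m$ and the eigenvalues of $L$ that are at least $\theta'\lfloor\delta m\rfloor m$. Its constant $\kappa$ does not depend on $\delta_1$. In the sum $r\ge n^{1-o(1)}$. So for small $\delta_1$ the right side is at most $e^{-j_1}$. Since $n^{|U|}=e^{o(j_1)}$, part (b) follows.

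(c) At a late inner step the active levels exceed $\delta_1n/2$. By (3.2) the norm is at most $Ce^{-\kappa\delta_1s'}$, which is at most $n^{-2\delta_2n}$ for a suitable $\delta_2$.

(d) The early steps multiply the norm of $g$ by at most $C$. The adjoint kernels of the remaining steps preserve means. On invariant functions of mean zero their product has norm at most $Ce^{-\kappa s'/n}=o(1)$, by Lemma 1(b). By (4.2), this product sends the constant 1 to a probability density bounded by $1+o(1)$. Such a density is within $o(1)$ of 1 in $L^2$. $\square$

### 4.3 Proof of Theorem 2.

It suffices to obtain the bound $C\varepsilon$. We use four events.

By Lemma 3, there is a time $t_1=O_\varepsilon(n)$ for which the event $G_1=\{\mathrm{cyc}(\sigma^{-1}X_{t_1})\le\delta_2n/2\}$ has probability at least $1-\varepsilon$. For large $n$ the same lemma gives
$$P_\sigma(G_1,\ X_{t_1}=\cdot\,)\le n^{\delta_2n}\pi. \tag{4.8}$$

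Let $t_2$ be the first time from $t_1$ on at which some cycle has length at least $\theta n/4$. Until then a proposal is a split with probability at most $\theta/4$, so the number of cycles has drift at most $-\theta/2$. Hence $E(t_2-t_1)\le2n/\theta$. At time $t_2$ choose one such cycle uniformly and make it the active set.

Each later step is inner with probability at least $\kappa$, and absorbs any given dormant label with probability at least $\kappa/n$. So there is a deterministic $t_3=O_\varepsilon(n)$ for which the following event $G_2$ has probability at least $1-\varepsilon$: we have $t_2\le t_3$, at least $n$ inner steps occur between these times, and $|U_{t_3}|\le\varepsilon n$.

Let $\mathcal R$ consist of $t_2$ and the record from $t_2$ to $t_3$. On $G_2$ let $g_{\mathcal R}$ be the density in Lemma 5. Let $G_3$ be the event that $g_{\mathcal R}\le1/\varepsilon$ at the state reached at time $t_3$. Then $P(G_2\setminus G_3)\le C\varepsilon$.

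Finally, restart the clock of Lemmas 6 and 7 at $t_3$. Take $u=\varepsilon$ and $t=k-t_3-s$, so that $t=k_\circ+c'n$ with $c'\ge c-O_\varepsilon(1)$. Let $G_4$ be the event that the next $t$ steps have a good record and end with $U=\emptyset$. Put $G=G_1\cap G_2\cap G_3\cap G_4$.

*The events $G$ and $\{T\le k\}$ differ by probability at most $C\varepsilon$.* An unmoved fixed point is dormant, so $G$ implies $T\le k$. For the converse, note that $P(T=i)\le2\theta/n$ for $i\ge1$. Hence $P(k-s<T\le k)\le C\varepsilon$. By Lemma 6, it remains to consider the case where $T\le k-s$, the events $G_1,G_2,G_3$ hold, the record is good, and yet $U_{k-s}\ne\emptyset$.

Since $w_t\ge\sqrt n$ and $Y_t\le\varepsilon_0n$, every dormant cycle at time $k-s$ is a fixed point. It became fixed at some step $i\ge1$ and has not been moved since. A label that is not fixed becomes fixed under just one pair. So step $i$ creates at most $n/N$ fixed points on average. After $t_3$, while the record is good, it creates at most $(n/N)e^{-\gamma(i-1-t_3)/n}$ dormant ones on average. Each then stays unmoved with probability at most $e^{-2\theta(k-s-i)/n}$. As $2\theta>\gamma$, the sum over $i$ is $O(e^{-\gamma t/n})=o(1)$.

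*On $G$ the chain is close to equilibrium.* Let $\mu_{\mathcal R}(x)$ be the probability that $G_1,G_2,G_3$ hold, with record $\mathcal R$ and state $x$ at time $t_3$. Let $\nu$ and $K$ be the reference measure and the operator of Lemma 7 for the dormant type at that time. The density of $P_\sigma(G,X_k=\cdot\,)$ with respect to $\pi$ is
$$f=\sum_{\mathcal R}K^*(\mu_{\mathcal R}/\nu).$$
Write $\bar\mu_{\mathcal R}$ for the average of $\mu_{\mathcal R}$ over conjugation. Write $P'$ for the law of the construction when $X_{t_1}$ is drawn from $\pi$. Under $P'$ the state at $t_3$, given $\mathcal R$, has law $g_{\mathcal R}\nu$. So the definition of $G_3$ and (4.8) give
$$\bar\mu_{\mathcal R}\le\varepsilon^{-1}P_\sigma(\mathcal R)\,\nu,\qquad\mu_{\mathcal R}\le\varepsilon^{-1}n^{\delta_2n}P'(\mathcal R)\,\nu. \tag{4.9}$$

By the first bound and Lemma 7(d), $\Pi_0f$ is within $o(1)$ of its mean $P_\sigma(G)$. By the second bound and Lemma 7(c), the part of $f$ above level $\delta_1n$ has norm $o(1)$.

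Let $\Pi$ project onto the remaining levels. The function $x\mapsto\|\Pi(K(x,\cdot)/\pi)\|$ is invariant under conjugation, and its norm in $L^2(\nu)$ is $\|K\Pi\|_{HS}$. The triangle inequality, the first bound in (4.9) and Lemma 7(a),(b) give
$$\|\Pi f\|\le\varepsilon^{-1}\Big(\sum_{j\ge1}(C_\varepsilon e^{-\gamma c'})^j+o(1)\Big)^{1/2}.$$
For large $c$ and $n$ we obtain $\|f-P_\sigma(G)\|\le\varepsilon$. The $L^1$ norm is no larger. $\square$

## 5. Cutoff and limit profiles

Write $d_\sigma(k)=\|M^k(\sigma,\cdot)-\pi\|_{TV}$. Our main result is the following.

**THEOREM 3.** *Fix $0<\theta<1$ and $\varepsilon>0$, and define $k_*(\sigma)$ by (1.1). There is $c=c(\theta,\varepsilon)$ such that for all large $n$ and every $\sigma\in S_n$,*
$$d_\sigma(k)\le\varepsilon\quad\text{if }k\ge k_*(\sigma)+cn,\qquad d_\sigma(k)\ge1-\varepsilon\quad\text{if }k\le k_*(\sigma)-cn .$$

For the lower bound we must show that no label is moved much faster than the equilibrium rate.

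**LEMMA 8.** *From any start $\sigma$, the chance that a given label $a$ is moved in the first $s\le n$ steps is at most*
$$2\gamma s/n+C\big(\mathrm{cyc}(\sigma)/n+n^{-1/3}\big).$$

PROOF. Let $\ell_b(i)$ be the length of the cycle of $b$ at time $i$, and put $\zeta=\frac1n\sum_bE\max_{i\le s}1/\ell_b(i)$. In one step a split leaves $b$ in a cycle of length $y$ with probability at most $y/N$. Summing over $y\le n^{1/3}$ and over the steps gives
$$\zeta\le\mathrm{cyc}(\sigma)/n+Cn^{-1/3}.$$

Let $T_b$ be the first time that $a\sim b$. At that time, conjugation by a power of their common cycle fixes the permutation and sends $a$ to $b$. So from then on $\ell_a$ and $\ell_b$ have the same conditional law. Before then the two cycles merge with probability $\theta\ell_a\ell_b/N$ per step. Hence
$$\sum_{i<s}E[\ell_a(i)-\ell_b(i)]\le\sum_{i<s}E[\ell_a(i);\,T_b>i]=qN\sum_{i<s}E\Big[\frac{1_{T_b=i+1}}{\ell_b(i)}\Big].$$
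Average over $b$. If $p_i$ is the fraction of pairs that share a cycle at time $i$, the result is
$$\sum_{i<s}E[\ell_a(i)-1]\le(n-1)\sum_{i<s}Ep_i+qN\zeta .$$
The number of cycles has drift $(1+\theta)p_i-\theta$, and $E\,\mathrm{cyc}(X_s)\le n\zeta$. So $\sum_{i<s}Ep_i\le\theta s/(1+\theta)+n\zeta$.

Step $i+1$ moves $a$ with probability $[\theta(n-1)+(1-\theta)(\ell_a(i)-1)]/N$. Summing, and using $\theta+(1-\theta)\theta/(1+\theta)=\gamma$, gives the bound $2\gamma s/n+C\zeta$. $\square$

PROOF OF THEOREM 3. We have $P_\sigma(T>k)\le\mathrm{fix}(\sigma)e^{-2\theta k/n}$, so the upper bound follows from Theorem 2.

For the lower bound it suffices, by monotonicity, to take $k=\lfloor k_*(\sigma)-cn\rfloor$. A permutation drawn from $\pi$ agrees with $\sigma$ in at most $q$ places on average, while $X_k$ agrees with $\sigma$ at every unmoved label. So it is enough to show that the number of unmoved labels tends to infinity in probability as $n\to\infty$ and then $c\to\infty$, uniformly in $\sigma$.

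Suppose first that $k_*(\sigma)>k_\circ$. A given set of $b$ initial fixed points is unmoved at time $k$ with probability
$$\Big(1-\theta\,\frac{N-\binom{n-b}2}N\Big)^k=(1+o(1))\,e^{-2\theta bk/n}, \tag{5.1}$$
for fixed $b$ and $k=O(n\log n)$. So the number of unmoved fixed points has mean and variance $e^{2\theta c}+o(1)$. Chebyshev's inequality applies.

Suppose now that $k_*(\sigma)=k_\circ$. Fix a small $\eta>0$ and observe the chain at the times $t_i=\min(k,\lfloor\eta ni^{1/3}\rfloor)$. These reach $k$ at an index $i_0=O_\eta(\log^3n)$. The gaps $u_i=(t_{i+1}-t_i)/n$ satisfy $\sum u_i^2\le C\eta^2$.

Let $W_i$ count the labels unmoved at time $t_i$, and put $R_i=1-W_{i+1}/W_i$. Write $E_i$ for expectation given the past at time $t_i$. Then
$$E_iR_i\le2\gamma u_i+\zeta_i,\qquad E_iR_i^2\le C(u_i^2+u_i/W_i),$$
where $\zeta_i=C(\mathrm{cyc}(X_{t_i})/n+n^{-1/3})$. The first bound is Lemma 8. The second holds because $W_i-W_{i+1}$ is at most twice a binomial variable of mean at most $2u_iW_i$. By Lemma 3, $\sum_{i<i_0}E\zeta_i\le C_\eta$.

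Let $S$ be the first $i$ with $W_i<ne^{-\gamma c-2\gamma t_i/n}$, or $i_0$ if there is none. Then
$$\sum_{i<S}\frac{u_i}{W_i}\le\frac{e^{\gamma c}}n\int_0^{k/n}e^{2\gamma x}\,dx\le Ce^{-\gamma c},$$
so $E\sum_{i<S}R_i^2\le C(\eta^2+e^{-\gamma c})$. This also bounds the variance of the martingale sum $\sum_{i<S}(R_i-E_iR_i)$. Thus, outside an event of probability $C(\eta^2+e^{-\gamma c})+C_\eta/c$,
$$\sum_{i<S}R_i^2\le\tfrac14,\qquad\sum_{i<S}(R_i-E_iR_i)\le1,\qquad\sum_{i<S}\zeta_i\le\gamma c/2 .$$
Since $\log(1-x)\ge-x-x^2$ for $0\le x\le\frac12$, these give
$$\log(W_S/n)\ge-2\gamma t_S/n-\gamma c/2-2 .$$
For large $c$ the threshold is therefore never crossed. So $S=i_0$, and at least $e^{\gamma c}$ labels are unmoved at time $k$. Choose $\eta$ small and then $c$ large. $\square$

When the first term in (1.1) dominates, Theorem 2 gives the exact shape of the cutoff. Let $\mathrm{Poi}(x)$ be the Poisson law of mean $x\ge0$.

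**THEOREM 4.** *Fix $0<\theta<1$ and $c\in\mathbb R$.*

*(a) Let $\sigma_n\in S_n$ have $f_n$ fixed points, where $f_n/n^{(1+\theta)/2}\to\infty$ and $f_n/n\to a\in[0,1]$. If $k=\frac n{2\theta}(\log f_n+c)+o(n)$, then*
$$d_{\sigma_n}(k)\to\big\|\mathrm{Poi}(a/\theta+e^{-c})-\mathrm{Poi}(a/\theta)\big\|_{TV}.$$

*(b) If $k=\lfloor\frac n{2\theta}(\log n+c)\rfloor$, then*
$$\max_{\sigma\in S_n}d_\sigma(k)\to\big\|\mathrm{Poi}(1/\theta+e^{-c})-\mathrm{Poi}(1/\theta)\big\|_{TV}.$$

PROOF. (a) Let $W$ be the set of initial fixed points that are unmoved at time $k$. By (5.1) and factorial moments, $|W|$ converges in law to $\mathrm{Poi}(e^{-c})$.

Fix $b$ and a set $B$ of $b$ initial fixed points, and condition on $B\subset W$. The permutation off $B$ then follows $M_{n-b}$ for an independent binomial number $k'$ of steps, with $E(k-k')=O(\log n)$. The event $W=B$ says that this smaller chain has moved all its initial fixed points. The hypothesis on $f_n$ gives $(k-k_\circ)/n\to\infty$. So by Theorem 2 the measures
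$$P(W=B,\ X_k=\cdot\,)\quad\text{and}\quad P(W=B)\,\pi(\,\cdot\mid B\text{ is fixed pointwise})$$
differ in total mass norm by $o(1)P(B\subset W)$, uniformly in $B$. Since $\sum_{|B|=b}P(B\subset W)=O(1)$ and $|W|$ is tight, the law of $X_k$ is within $o(1)$ of the mixture
$$\sum_BP(W=B)\,\pi(\,\cdot\mid B\text{ is fixed pointwise}).$$

The weights depend only on $|B|$. So the density of the mixture with respect to $\pi$ depends only on the number $Z$ of initial fixed points that are fixed. The distance from $\pi$ is therefore the distance between the two laws of $Z$.

Under $\pi$ a given $b$-set is fixed pointwise with probability $\prod_{i=1}^bq/(n-i+q)$. Hence $Z$ converges in law to $\mathrm{Poi}(qa)$. Applying the same calculation off $B$ shows that under the mixture $Z$ converges to $\mathrm{Poi}(qa+e^{-c})$. This proves (a).

(b) The identity attains the stated limit, by (a). Take maximizing starts, and pass to a subsequence along which $f_n/n\to a$. If $a=0$, the distance tends to zero by Theorem 3. If $a>0$, part (a) gives the limit $\|\mathrm{Poi}(a(q+e^{-c}))-\mathrm{Poi}(aq)\|_{TV}$. These two laws are obtained from those for $a=1$ by keeping each point with probability $a$, which cannot increase the distance. $\square$

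REMARKS. 1. Diaconis and Hanlon found it surprising that their bound grows as $\theta$ decreases, although the chain starts at the mode of $\pi$. Theorems 3 and 4 show that the mode is asymptotically a worst start. For example, at $\theta=\frac12$ the identity needs $n\log n+O(n)$ steps, while every permutation with at most $n^{3/4}$ fixed points needs $\frac34n\log n+O(n)$.

2. By Lemma 1(b), the second largest eigenvalue of $M$ on all of $S_n$ is $1-\frac{2\theta}n-\frac2{n(n-1)}$, the same as for the lumped chain.

3. For $a=0$ the limit in Theorem 4(a) is $1-\exp(-e^{-c})$. When $\mathrm{fix}(\sigma)=O(n^{(1+\theta)/2})$, we have located the cutoff to within $O(n)$ but have not determined its profile. Nothing is claimed here for $\theta\ge1$, or for $\theta$ varying with $n$.
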